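# Sparse Subnetworks Preserve the Causal Influence of Small Coalitions in Social Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The causal influence of a coalition in a social learning network is the shift in steady-state beliefs produced by freezing the beliefs of its members. This paper asks how many links are needed to produce these influences. We consider non-Bayesian and adaptive learning with geometric averaging over a strongly connected directed network of $K$ agents. We construct one reweighted subnetwork that reproduces the steady-state mean log-belief ratios, up to relative plus additive error $\epsilon$, under every intervention on at most $f$ agents.

Suppose that the number of hypotheses is fixed, and that the hitting times, the weighted informativeness and, for adaptive agents, the inverse forgetting factor are polynomially bounded in $K$. Then $K\epsilon^{-2}\,\mathrm{polylog}\,K$ links suffice for each fixed $f$. For fixed small $\epsilon$, $K^{1+o(1)}$ links suffice whenever $f=o(\log K)$, and this threshold is sharp for non-Bayesian learning. The proof gives relative-error sparsifiers for the hitting times of non-reversible Markov chains. Its main ingredient is a quantitative anti-isolation lemma.

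## 1 Introduction

Kayaalp and Sayed (2026) measure influence over a social learning network by intervention. The belief of an agent, or of a group of agents, is held fixed, and the resulting change in the other beliefs is recorded. Their formulas and experiments show that influence is poorly described by the list of who listens to whom. A direct link can carry little influence, while distant agents can affect each other strongly.

This raises a structural question: how much of a network is responsible for its causal behavior? A network of $K$ agents may have $K^2$ links, and it has about $K^{f+1}$ causal effects of coalitions of size $f$. A link that is irrelevant under one intervention can be the only route to reliable information under another. It is therefore conceivable that every link is needed for some intervention.

We show that this does not happen for small coalitions. Provided that the parameters of the network are polynomially bounded, one subnetwork of almost linear size responds to all such interventions almost as the full network does. No symmetry, expansion or rapid mixing is required. The phenomenon ends at coalitions of logarithmic size.

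### 1.1 Contributions

- In Sec. 5.1, we bound the number of links needed to preserve the steady-state effects of all interventions on at most $f$ agents. The subnetwork keeps the Perron vector exactly. For fixed $f$, it is found in expected polynomial time, and its average degree is polylogarithmic in a size parameter $W$ of the model when the accuracy and the number of hypotheses are fixed.
- In Sec. 5.2, we show that exponential growth in $f$ and logarithmic growth in $W$ are both unavoidable. For non-Bayesian learning with polynomially bounded $W$, this locates the threshold for almost-linear size at $f=o(\log K)$.
- In Sec. 5.3, we state the underlying theorem for irreducible Markov chains. It preserves the expected hitting times of all small sets in relative error. We know of no earlier result of this kind, even for single targets.
- In Sec. 6, we give the construction. Its key estimate, Lemma 1, says that few neighbors of an agent can be made important by a small intervention.

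### 1.2 Challenges for preserving causal influence

**Rare routes.** When a coalition blocks the main routes from an agent to the informed agents, links of tiny weight determine that agent's belief. Such links cannot be discarded on the basis of weight or effective resistance.

**Feedback.** Information can cross the same link many times before it is absorbed by the coalition. Small errors in the weights may then compound.

**Many interventions.** Each coalition makes different links important. The union of these sets must be shown to be small.

## 2 Related Work

**Social learning and stubborn agents.** The learning rules are those of Nedić et al. (2017), Lalitha et al. (2018) and Bordignon et al. (2021). The causal criterion, including its extension to groups, is due to Kayaalp and Sayed (2026). Random-walk representations of equilibria with stubborn agents are standard (Acemoglu et al., 2013), and Hunter and Zaman (2022) study where to place such agents. Replacing a model by a simpler one with nearly the same interventional behavior is the goal of approximate causal abstraction (Beckers et al., 2019).

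**Graph sparsification.** Spectral sparsifiers exist for undirected graphs (Spielman and Srivastava, 2011) and for Eulerian directed graphs (Cohen et al., 2017). Peng et al. (2026) obtain Eulerian sparsifiers with $O(n/\epsilon^2)$ edges, and Anand (2026) obtains singular-value sparsifiers of optimal size. These notions control errors relative to quadratic forms, which suits commute times. Influence depends on one-way hitting times, which can be far smaller. Theorem 2 shows that our guarantee cannot follow from any notion that is achievable with near-linear size for all weights.

Our construction uses three known devices. They are rounding along alternating cycles (Gandhi et al., 2006), sparsification by short cycles (Chu et al., 2018), and martingale analysis of repeated sparsification (Kyng et al., 2017).

**Fault tolerance.** Baswana et al. (2018) show that $2^f n$ edges preserve reachability from one source after any $f$ failures, and that this is tight in order. A related fact is the anti-isolation lemma attributed to Marx (see Pilipczuk and Wahlström, 2018). It states that if each of $N$ terminals can be left as the only one connected to a given vertex by deleting $s$ edges, then $N\le 2^{O(s)}$.

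These results concern the existence of a path. Lemma 1 concerns the total probability of all surviving paths, and bounds a total sensitivity in the sense of Langberg and Schulman (2010). Our lower bound adapts the tree gadget of Baswana et al. and the graded path gadget used for fault-tolerant distances (Parter and Peleg, 2013).

**Notation.** Logarithms are natural unless a base is shown. Constants in $O(\cdot)$ are universal. A prime on a network quantity refers to the subnetwork. For $s\ge1$ and $W\ge16$, put

$$
\Psi(s,W)\triangleq\min\Big\{(s\log W)^{s},\ \exp\big(s+\sqrt{s\log W}\big)\Big\}.
$$

Since $\Psi\ge s\log W>2$, a factor $\Psi^{O(1)}$ absorbs constants and powers of $s\log W$. It also absorbs the replacement of $s$ by $s+1$ and of $W$ by $W^{O(1)}$.

## 3 Social Learning

### 3.1 Problem setting

There are $K\ge2$ agents and $H$ hypotheses, of which $\theta^\circ$ is true. Observations are i.i.d. over time and may be dependent across agents. Let $\boldsymbol x_{k,i}(\theta)$ be the log-likelihood ratio of $\theta^\circ$ against $\theta$ for the observation of agent $k$ at time $i$. Its mean $d_k(\theta)\in[0,\infty)$ is the *informativeness* of the agent. We assume that each pair of hypotheses is distinguished by some agent. Let $d_{\max}$ be the largest informativeness over all agents and pairs of hypotheses.

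### 3.2 Network topology

Agent $k$ gives weight $a_{\ell k}\ge0$ to agent $\ell$, with $\sum_\ell a_{\ell k}=1$. A positive entry of $A=[a_{\ell k}]$ is a *link*, and we then say that $k$ listens to $\ell$. Networks are strongly connected and have at least one self-loop. The Perron vector $v>0$ satisfies $Av=v$ and $\sum_k v_k=1$.

A *subnetwork* of $A$ is a network $A'$ on the same agents whose links are links of $A$. Its weights may differ from those of $A$.

Let $\tau$ be the largest expected hitting time of the Markov chain $A^{\mathsf T}$. For example, $\tau\le K^3$ for the averaging rule on any connected undirected graph.

### 3.3 Learning rules

Each agent updates its positive belief with its own observation, shares the result, and takes a weighted geometric average of the beliefs that it receives. The vector of log-belief ratios of $\theta^\circ$ against $\theta$ then obeys

$$
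\boldsymbol\lambda_i(\theta)=A^{\mathsf T}\big((1-\delta)\boldsymbol\lambda_{i-1}(\theta)+\beta\,\boldsymbol x_i(\theta)\big). \tag{1}
$$

Non-Bayesian social learning (NBSL) has $\delta=0$ and $\beta=1$. In that case all agents learn the truth, and they reject $\theta$ at rate $\sum_k v_kd_k(\theta)$ (Lalitha et al., 2018). Adaptive social learning (ASL) has $0<\delta<1$ and $\beta>0$.

Our bounds depend on the logarithm of

$$
W\triangleq\max\{16,\ K,\ H,\ \tau,\ \beta d_{\max},\ 1/\delta\},
$$

where the last entry is omitted for NBSL.

## 4 Causal Effects of Coalitions

An intervention on a coalition $S$ makes each $m\in S$ share a fixed positive belief at all times. Let $c_m(\theta)$ be its log-belief ratio. Different members may be given different beliefs.

Suppose that $S\ne\emptyset$ or $\delta>0$. Then the mean log-belief ratios of the agents $k\notin S$ converge to the unique solution of

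$$
\lambda^S_k(\theta)=\sum_{m\in S}a_{mk}\,c_m(\theta)+\sum_{\ell\notin S}a_{\ell k}\big((1-\delta)\lambda^S_\ell(\theta)+\beta d_\ell(\theta)\big). \tag{2}
$$

Following Kayaalp and Sayed (2026), the causal influence of $S$ on $k$ is

$$
C_{S\to k}\triangleq\mu^{\emptyset}_k-\mu^S_k,\qquad 
\mu^S_k\triangleq\Big(1+\sum_{\theta\ne\theta^\circ}e^{-\lambda^S_k(\theta)}\Big)^{-1},
$$

with $\mu_k^\emptyset=1$ for NBSL.

**Definition 1 (Faithful subnetwork).** A subnetwork is *$(f,\epsilon)$-faithful* if

$$
\boxed{\ \big|\lambda'^{S}_k(\theta)-\lambda^S_k(\theta)\big|\le\epsilon\Big(1+|\lambda^S_k(\theta)|+\max_{m\in S}|c_m(\theta)|\Big)\ } \tag{3}
$$

for every coalition with $1\le|S|\le f$, all imposed beliefs, every $k\notin S$, and every pair $\theta\neq\theta^\circ$. For ASL we also require (3) for $S=\emptyset$, with the maximum read as zero.

The relative error in (3) matters. For NBSL with two hypotheses, $C_{S\to k}=1/(1+e^{\lambda_k^S})$. Thus (3) controls the exponent of an influence even when that influence is exponentially small.

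## 5 Theoretical Results

### 5.1 Sparse faithful subnetworks

**Theorem 1 (Causal sparsification).** *Consider NBSL or ASL as in Sec. 3, and let $f\ge1$ and $0<\epsilon\le1/2$. There is an $(f,\epsilon)$-faithful subnetwork with the same Perron vector and with at most*

$$
\boxed{\ K\,H^2\,\epsilon^{-2}\,\Psi(f,W)^{O(1)}\ }
$$

*links. Given $A$, $\delta$, $\beta$ and the informativeness values, it can be found with $H^2K^{O(f)}$ arithmetic operations in expectation.*

*Proof.* See Appendix A. ∎

The construction does not need to know which hypothesis is true. Because the Perron vector is unchanged, the NBSL learning rates are preserved exactly.

**Corollary 1 (Causal influences).** *Suppose that the subnetwork is $(f,\epsilon)$-faithful with $\epsilon\le1/2$. If $1\le|S|\le f$, $k\notin S$, and all $|c_m(\theta)|\le B$, then*

$$
|C'_{S\to k}-C_{S\to k}|\le4\epsilon\,(1+B+\log H).
$$

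*Proof.* See Appendix A. ∎

In particular, a coalition of size $f$ that maximizes average influence in the subnetwork is optimal in the original network up to twice this error.

### 5.2 A network that needs its links

**Theorem 2 (Lower bound).** *Let $f,L\ge1$ and $K\ge3\cdot2^fL$ be integers. There is an NBSL network with $K$ agents, $H=2$ and $\log W=O(L+\log K)$ in which every $(f,1/10)$-faithful subnetwork has at least $2^{f-2}LK$ links. Even preserving all $C_{S\to k}$ with $|S|\le f$ to additive error $1/5$ requires $2^{f-2}K$ links.*

*Proof.* One agent, the expert, has informativeness 1. All others have informativeness 0. The links are as follows.

- In a complete binary tree with $2^{f-1}$ leaves, each agent listens only to its parent. The root listens only to the expert.
- Each leaf is the last agent $x_L$ of its own chain $x_0,\dots,x_L$. For $j<L$, agent $x_j$ listens only to $x_{j+1}$.
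- The remaining agents are followers. Each listens to agent $x_j$ of every chain with weight $\alpha4^{-j}$, where normalization gives $\alpha\ge2^{-f}$.
- The expert has self-weight $1-1/Q$, where $Q=2^f4^L$. It divides the rest equally among the followers.

There are $2^{f-1}(L+2)\le K/2$ non-followers. A tour of the walk, from one departure from the expert to the next, has mean length at most $Q+K$. It visits any given agent with probability at least $1/K$. Hence $\tau\le(K+1)(Q+K)$, which gives the bound on $W$.

Fix a follower $u$, a chain, and $1\le j\le L$. Let $S_j$ consist of $x_{j-1}$ and the $f-1$ siblings along the path from the leaf to the root. Impose uniform beliefs on $S_j$. Among the agents to which $u$ listens, only $x_j,\dots,x_L$ retain a route to the expert. Therefore

$$
\lambda_u^{S_j}=p_j\,\lambda^{S_j}_{x_L},\qquad p_j\triangleq\sum_{i\ge j}a_{x_iu}. \tag{4}
$$

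The same identity holds in every subnetwork, since an agent with one link must keep it with weight 1. The self-weight of the expert gives $\lambda_{x_L}^{S_j}\ge Q$. Since $p_j\ge1/Q$, we get $\lambda_u^{S_j}\ge1$.

Suppose that $u$ stops listening to $x_L$. Then $\lambda_u'^{S_L}=0$, which violates (3). Moreover, the influence changes from at most $1/(1+e)$ to $1/2$, a change of more than $1/5$. Counting followers and chains proves the second claim.

Suppose instead that $u$ stops listening to $x_j$ with $j<L$. Then $p'_j=p'_{j+1}$. By (3) and (4), each ratio $p_i'/p_i$ lies in $[2/3,3/2]$. This contradicts $p_j\ge4p_{j+1}$, and the first claim follows. ∎

**Corollary 2 (Threshold).** *Fix $H=2$, $\epsilon\le1/10$ and $a\ge3$, and consider NBSL networks with $W\le K^a$. All of them have $(f,\epsilon)$-faithful subnetworks with $K^{1+o(1)}$ links if and only if $f=o(\log K)$.*

*Proof.* If $f=o(\log K)$, the second term in $\Psi$ is $K^{o(1)}$, and Theorem 1 applies. Otherwise $f\ge\alpha\log_2K$ along a subsequence, for some $\alpha\in(0,1)$. Apply Theorem 2 with $L=1$ and coalition size $\lfloor\alpha\log_2K\rfloor$. For large $K$, that network has $W\le K^3$ and needs $\Omega(K^{1+\alpha})$ links. ∎

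### 5.3 Hitting times of Markov chains

Theorem 1 follows from a statement about arbitrary irreducible chains. Let $P$ be such a chain on $n$ states, with stationary distribution $\pi$. We describe it by its *circulation* $w_{xy}=\pi_xP_{xy}$, whose row and column sums both equal $\pi$. Its edges are the pairs with $w_{xy}>0$.

Let $T_S$ be the first time $t\ge0$ with $X_t\in S$. For a reward vector $d\ge0$, define

$$
h_S(k)\triangleq\mathbb E_k\sum_{t<T_S}d(X_t),\qquad \nu_k^S(x)\triangleq\mathbb P_k(X_{T_S}=x).
$$

**Theorem 3 (Hitting-time sparsifier).** *Let $\mathcal F$ be a set of edges such that the remaining edges form a strongly connected spanning graph. Let $\mathcal D$ be a nonempty finite set of reward vectors. Suppose that $W\ge16$ bounds $n$, $|\mathcal D|$, all rewards and all expected hitting times.*

*For $s\ge1$ and $0<\epsilon\le1$, there is a circulation $w'$ with the same $\pi$ that equals $w$ outside $\mathcal F$ and retains at most $n|\mathcal D|\epsilon^{-2}\Psi(s,W)^{O(1)}$ edges of $\mathcal F$. For all $k$, all $1\le|S|\le s$ and all $d\in\mathcal D$, it satisfies*

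$$
|h'_S(k)-h_S(k)|\le\epsilon\,(1+h_S(k)),\qquad\|\nu'^S_k-\nu_k^S\|_1\le4\epsilon .
$$

*It can be found with $|\mathcal D|\,n^{O(s)}$ arithmetic operations in expectation.*

*Proof.* See Appendix E. ∎

**Remark 1 (Ordinary hitting times).** Every strongly connected graph has a strongly connected spanning subgraph with fewer than $2n$ edges. Take $\mathcal F$ to be the other edges, and take $d\equiv1$. Then every $\mathbb E_kT_S$ with $|S|\le s$ is preserved within a factor $1\pm2\epsilon$.

## 6 Constructing the Subnetwork

We work in the setting of Theorem 3. A *test* consists of:

- a set $S$ with $1\le|S|\le s$;
- a reward $d\in\mathcal D\cup\{0,\mathbf 1\}$;
- a boundary function $b:S\to\{1,2\}$;
- a start $k\notin S$.

For a test, put

$$
g(x)\triangleq h_S(x)+\mathbb E_x\,b(X_{T_S})\ge1,\qquad 
\hat g(x)\triangleq\frac1{\pi_x}\,\mathbb E_k\,\#\{t<T_S:X_t=x\}.
$$

The *value* of the test is $g(k)$. The *energy* of an edge $e=(x,y)$ in the test is

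$$
\mathcal E_e\triangleq\frac{w_e}{g(k)}\Big[\hat g(x)\big(\sqrt{g(y)}-\sqrt{g(x)}\big)^2+g(y)\big(\sqrt{\hat g(x)}-\sqrt{\hat g(y)}\big)^2\Big].
$$

Let $\kappa(x,y)=\mathbb E_xT_y+\mathbb E_yT_x$ be the commute time. The *score* of the edge is

$$
\chi_e\triangleq w_e\,\kappa(x,y)+\max_{\text{tests}}\mathcal E_e .
$$

Regard each edge as joining a left copy of its tail to a right copy of its head. A cycle $\Gamma=(e_1,e_2,\dots)$ of this bipartite graph defines a matrix $\Delta_\Gamma$. Its entry at $e_i$ is $(-1)^i\min_{e\in\Gamma}w_e$, and its other entries are zero. All its row and column sums vanish, so $w\pm\Delta_\Gamma$ are circulations with the same $\pi$. At least one of the two has fewer edges than $w$.

**Algorithm 1 (Causal sparsification).** The target size $M^\star$ is set in Appendix E. While the number $M$ of surviving edges of $\mathcal F$ exceeds $M^\star$:

1. Compute the scores in the current chain. Select the $\lceil M/2\rceil$ surviving edges of $\mathcal F$ with the lowest scores.
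2. Among them, find a maximal family of edge-disjoint bipartite cycles of length at most $r=2\lceil\log_2(2n)\rceil$.
3. Choose a cycle $\Gamma$ and a sign uniformly at random. Replace $w$ by $w\pm\Delta_\Gamma$.
4. If some test value is outside a factor $1\pm\epsilon$ of its original value, restart from the original chain.

The analysis has three parts. The first bounds the number of neighbors that interventions can make important.

**Lemma 1 (Quantitative anti-isolation).** *Let $W\ge16$. Consider an irreducible chain on at most $W$ states, and a reward with $h_S\le W$ for every nonempty $S$. For every probability vector $p$,*

$$
\sum_y\ \max_{1\le|S|\le s}\ \frac{p(y)\,h_S(y)}{W^{-1}+\sum_zp(z)\,h_S(z)}\ \le\ \Psi(s,W)^{O(1)} .
$$

*Proof.* See Appendix B. ∎

The second shows that a typical edge has a small score, and that it has small energy in any fixed test.

**Lemma 2 (Energies and scores).** *Suppose that the current chain has expected hitting times at most $3W$. Then:*

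1. *$\sum_e\mathcal E_e=O(\log W)$ for every test;*
2. *$\sum_e\chi_e\le n|\mathcal D|\,\Psi(s,W)^{O(1)}$.*

*Proof.* See Appendix C. ∎

The third controls one step of the algorithm, including all feedback effects.

**Lemma 3 (One step).** *Let $\Gamma$ be a bipartite cycle of length at most $r$ whose edges lie in $\mathcal F$ and have scores at most $\chi$. Put $\rho=100r^3$ and suppose that $\rho\chi\le1/4$. For a test, let $\mathcal E_\Gamma=\max_{e\in\Gamma}\mathcal E_e$, and let $Z^\pm$ be the change in the logarithm of its value under $w\mapsto w\pm\Delta_\Gamma$. Then*

$$
|Z^\pm|\le4\rho\,\mathcal E_\Gamma,\qquad \tfrac12|Z^++Z^-|\le6\rho^2\chi\,\mathcal E_\Gamma .
$$

*Proof.* See Appendix D. ∎

## 7 Conclusion

In a social learning network with a fixed number of hypotheses and polynomially bounded parameters, an almost linear number of links accounts for the steady-state effects of all coalitions of size $o(\log K)$. A designer can remove the other links and reweight the rest while keeping these effects. For the same reason, steady-state experiments of limited precision on small coalitions cannot certify that such a network is dense.

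The results concern steady-state means of log-belief ratios, and do not cover transients or fluctuations. The subnetwork depends on the informativeness values and on the learning parameters. Two questions remain open here. One is whether $\Psi(f,W)^{O(1)}$ can be replaced by $2^{O(f)}\,\mathrm{polylog}\,W$. The other is whether the exponent of $K$ in the running time can be made independent of $f$.

## Appendix A. Proofs of Theorem 1 and Corollary 1

**The auxiliary chain.** Give each agent two states, $k^-$ and $k^+$. If $\delta>0$, add a state $\partial$. Up to the normalizing factor $2+\delta$, define a circulation by

$$
w_{k^-\ell^+}=v_ka_{\ell k},\qquad w_{\ell^+\ell^-}=(1-\delta)v_\ell,\qquad w_{\ell^+\partial}=w_{\partial\ell^-}=\delta v_\ell .
$$

Flow is conserved because $A$ is left-stochastic and $Av=v$. For each ordered pair of hypotheses, place reward $\beta d_\ell(\theta)$ at $\ell^+$ and zero elsewhere. This gives $|\mathcal D|\le H^2$.

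For a coalition $S$, let $\bar S=\{m^+:m\in S\}$, together with $\partial$ if $\delta>0$. First-step analysis shows that the solution of (2) is

$$
\lambda_k^S(\theta)=h_{\bar S}(k^-)+\sum_{m\in S}\nu^{\bar S}_{k^-}(m^+)\,c_m(\theta). \tag{5}
$$

The hitting times of this chain are $W^{O(1)}$. To see this, note that $1/v_k\le\tau+1$ by the return-time formula. For $\delta=0$, the hitting times are therefore $O(\tau)$. For $\delta>0$, the state $\partial$ is reached in $O(1/\delta)$ expected steps. Each excursion from it visits $k^-$ with probability at least $v_k$, and likewise $k^+$.

**Proof of Theorem 1.** Protect a strongly connected spanning subgraph of $A$ and one self-loop, using fewer than $2K$ links. Let $\mathcal F$ consist of the edges $k^-\ell^+$ of the unprotected links. Apply Theorem 3 with $s=f+1$, accuracy $\epsilon/5$, and $W^{O(1)}$ in place of $W$.

Only edges of $\mathcal F$ change, and all row and column sums are preserved. Hence $w'_{k^-\ell^+}=v_ka'_{\ell k}$ defines a subnetwork with $A'v=v$ and the stated number of links.

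Write $c^\star=\max_m|c_m(\theta)|$. By (5), the error in $\lambda_k^S(\theta)$ is at most

$$
\frac\epsilon5\big(1+h_{\bar S}(k^-)+4c^\star\big).
$$

Since $h_{\bar S}(k^-)\le|\lambda_k^S(\theta)|+c^\star$, this proves (3). ∎

**Proof of Corollary 1.** Interpolate by $\lambda^t=\lambda+t(\lambda'-\lambda)$ for $t\in[0,1]$. Since $\epsilon\le1/2$, (3) implies

$$
|\lambda'(\theta)-\lambda(\theta)|\le2\epsilon\,(1+B+|\lambda^t(\theta)|).
$$

Let $p$ be the probability vector with $\log(p_{\theta^\circ}/p_\theta)=\lambda^t(\theta)$. Then

$$
\Big|\frac{dp_{\theta^\circ}}{dt}\Big|\le2\epsilon\sum_{\theta\ne\theta^\circ}p_{\theta^\circ}p_\theta\Big(1+B+\log\frac1{p_{\theta^\circ}}+\log\frac1{p_\theta}\Big)\le2\epsilon\,(1+B+\log H),
$$

because the entropy of $p$ is at most $\log H$. Integrate over $t$, and apply the result to both terms of $C_{S\to k}$. ∎

## Appendix B. Proof of Lemma 1

Put $\Lambda=\lceil4\log_2W\rceil+2$ and

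$$
N=\Big\lceil\min\big\{(4s\Lambda)^{2s+2},\ \exp\big(s+2\sqrt{s\log W}\big)\big\}\Big\rceil,\qquad\gamma=4N^3 .
$$

We show that the sum is at most $1+40\Lambda^2N^6$, which is $\Psi^{O(1)}$.

**Step 1: nearly isolated states.** Let $\sigma(j)$ be the summand of state $j$. Let $S_j$ attain its maximum, let $D_j$ be the corresponding denominator, and write $h_j=h_{S_j}$.

The states with $\sigma(j)<1/W$ contribute at most 1. Divide the others into at most $\Lambda^2$ groups, so that within a group $\sigma(j)\in[\sigma,2\sigma)$ and $D_j\in[D,2D)$. It suffices to show that each group $Y$ has $\sigma|Y|\le20N^6$.

Suppose otherwise. Then $N\le\gamma\le|Y|\le W$. For $j\in Y$ we have $p(j)h_j(j)=\sigma(j)D_j$, which is at least $\sigma D$ and at least $W^{-2}$. Thus, for each $i\in Y$,

$$
\sum_{j\in Y}\frac{h_i(j)}{h_j(j)}\le\frac1{\sigma D}\sum_jp(j)h_i(j)\le\frac2\sigma .
$$

Averaging over subsets of size $N$ gives a set $X_0\subseteq Y$ with $|X_0|=N$ and

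$$
R\triangleq\sum_{i\ne j\in X_0}\frac{h_i(j)}{h_j(j)}\le\frac{2N^2}{\sigma|Y|}<\frac1{10N^4}. \tag{6}
$$

**Step 2: one path for each state.** For a finite path $\omega$, let $P(\omega)$ be the product of its transition probabilities, and let $\mathrm{end}(\omega)$ be its last state.

For each $j\in X_0$, draw a path $\omega_j$ that starts at $j$ and avoids $S_j$, with probability $P(\omega)\,d(\mathrm{end}(\omega))/h_j(j)$. These probabilities sum to one. If $\omega$ starts at $j$ and avoids $S_j$, then

$$
\mathbb P(\omega_j\text{ begins with }\omega)=P(\omega)\,h_j(\mathrm{end}(\omega))/h_j(j). \tag{7}
$$

Let $\Omega$ be a set of paths from a state $x$, none of which is a prefix of another. We use two consequences of the Markov property:

$$
\sum_{\omega\in\Omega}P(\omega)\le1,\qquad
\sum_{\omega\in\Omega\text{ avoiding }S_i}P(\omega)\,h_i(\mathrm{end}(\omega))\le h_i(x). \tag{8}
$$

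Let $x_{ij}$ be the first state of $\omega_j$ in $S_i$, and put $y_{ij}=h_j(x_{ij})$. Write $i\prec_j i'$ if $\omega_j$ meets $S_i$ strictly before it meets $S_{i'}$. We claim that, with positive probability, the following hold for all distinct indices in $X_0$:

- **(P1)** The path $\omega_j$ meets $S_i$, and $y_{ij}\in[W^{-3},W]$.
- **(P2)** If $i\prec_ji'$, then $y_{ij}\le\gamma\,y_{i'j}$.
- **(P3)** If $x_{ij}=x_{ij'}$ and $y_{ij}\le\gamma\,y_{ij'}$, then $j'\prec_ji$.

For (P1), the probability that $\omega_j$ misses $S_i$ is at most $h_i(j)/h_j(j)$. By (7) and the first part of (8), the probability that $y_{ij}<h_j(j)/\gamma$ is at most $1/\gamma$. Also $h_j(j)/\gamma\ge W^{-3}$.

For (P2), condition on the prefix ending at $x_{ij}$. The same calculation bounds the probability of a violation by $1/\gamma$ for each triple.

For (P3), note that $x_{ij'}\notin S_{j'}$. A violation therefore requires that the prefix of $\omega_j$ ending at $x_{ij}$ avoid $S_{j'}$, and that $h_j(x_{ij})\le\gamma h_{j'}(x_{ij})$. By (7) and the second part of (8), this has probability at most $\gamma h_{j'}(j)/h_j(j)$.

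The total failure probability is at most $(1+N\gamma)R+(N^2+N^3)/\gamma$. By (6), this is less than one. Fix paths that satisfy (P1)–(P3).

Divide $[W^{-3},W]$ into $J$ intervals of ratio at most $\gamma$, where

$$
J\le\min\Big\{\Lambda,\ 1+\frac{4\log W}{3\log N}\Big\}.
$$

Call $j$ and $j'$ *alike at $i$* if $x_{ij}=x_{ij'}$ and the values $y_{ij},y_{ij'}$ lie in the same interval. For each $i$, this splits $X_0\setminus\{i\}$ into at most $sJ$ classes. By (P3),

$$
j\ne j'\text{ alike at }i\quad\Longrightarrow\quad j'\prec_ji. \tag{9}
$$

**Step 3: $N<\exp(s+2\sqrt{s\log W})$.** Extend each $\prec_j$ to a linear order on $X_0\setminus\{j\}$. Let $\mathrm{rank}_j(i)\in\{1,\dots,N-1\}$ be the position of $i$ in this order.

By (9), $\mathrm{rank}_j(i)$ is at least the size of the class of $j$ at $i$. Hence $\sum_{j\neq i}1/\mathrm{rank}_j(i)\le sJ$ for every $i$. Summing over $i$ and dividing by $N$ gives

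$$
\log N\le\sum_{t=1}^{N-1}\frac1t\le sJ\le s+\frac{4s\log W}{3\log N}.
$$

This is impossible if $\log N\ge s+2\sqrt{s\log W}$.

**Step 4: $N<(4s\Lambda)^{2s+2}$.** We first prove a refinement claim. For any $X\subseteq X_0$ with $|X|\ge2$, there are a pivot $u\in X$, a number $t$, and a set $X'\subseteq X\setminus\{u\}$ with $|X'|\ge|X|/(4sJ)^2$, such that:

- **(a)** $y_{ij}\le\gamma t$ for distinct $i,j\in X'$;
- **(b)** $y_{iu}\ge t$ for $i\in X'$;
- **(c)** $i\prec_ju$ for distinct $i,j\in X'$.

For each $i\in X$, take a median of the numbers $y_{ij}$ with $j\in X\setminus\{i\}$. Let $t$ be the smallest of these medians, attained at $i=q$. At least $|X|/4$ indices $j$ have $y_{qj}\le t$. Among them, choose a set $U$ of at least $|X|/(4sJ)$ indices that are alike at $q$. By (9) and (P2), property (a) holds on $U$.

By the minimality of $t$, each $i\in U$ has $y_{iu}\ge t$ for at least $|X|/4$ indices $u\in X\setminus\{i\}$. Some $u$ therefore satisfies this for at least $|U|/4$ indices $i\in U\setminus\{u\}$. Among those indices, let $X'$ be a largest class of indices alike at $u$. Then (b) holds by construction, and (c) follows from (9). This proves the claim.

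Now suppose that $N\ge(4s\Lambda)^{2s+2}$. Apply the claim $s+1$ times. We obtain nonempty sets $X_0\supset X_1\supset\dots\supset X_{s+1}$, pivots $u_a\in X_{a-1}\setminus X_a$, and thresholds $t_a$.

Take $i\in X_{s+1}$. Since $|S_i|\le s$, there are $a<b$ with $x_{iu_a}=x_{iu_b}$. The indices $i$ and $u_b$ are distinct elements of $X_a$. Thus (a) and (b) give

$$
y_{iu_b}\le\gamma t_a\le\gamma\,y_{iu_a}.
$$

By (P3), $u_a\prec_{u_b}i$. By (c), $i\prec_{u_b}u_a$. This is a contradiction.

Steps 3 and 4 together contradict the definition of $N$. ∎

## Appendix C. Proof of Lemma 2

**Green's function.** For nonempty $S$, define

$$
G^S(x,y)=\frac1{\pi_y}\mathbb E_x\#\{t<T_S:X_t=y\},\qquad q(x,y)=\mathbb P_x(T_y<T_S).
$$

Write $G=G^S$, so that $\hat g=G(k,\cdot)$. The strong Markov property gives

$$
G(x,y)=q(x,y)G(y,y),\qquad G(x,z)=G^{S\cup\{y\}}(x,z)+q(x,y)G(y,z),\qquad q(k,x)g(x)\le g(k).
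$$

The time-reversed chain has the transposed Green's function, so $G^S(x,y)\le G^S(x,x)$ for every $S$. We also use the identity $G^{\{y\}}(x,x)=\kappa(x,y)$, valid for every irreducible chain (Aldous and Fill, 2002, Sec. 2.2). Together, these facts give

$$
|G(x,z)-G(y,z)|\le\kappa(x,y),\qquad\hat g(x)-\hat g(y)\le q(k,x)\,\kappa(x,y). \tag{10}
$$

For the first bound, use $G^{S\cup\{y\}}(x,z)\le\kappa(x,y)$ and then exchange $x$ and $y$. For the second, use $G^{S\cup\{y\}}(k,x)\le q(k,x)\kappa(x,y)$ and $q(k,y)G(y,x)\le G(k,y)$.

**Part 1.** For $x\notin S$,

$$
\sum_yw_{xy}g(y)=\pi_x\big(g(x)-d(x)\big),\qquad\sum_yw_{yx}\hat g(y)=\pi_x\hat g(x)-\mathbf 1_{x=k}. \tag{11}
$$

Consider the flow $\phi_{xy}=\hat g(x)w_{xy}g(y)$. By (11), it has a single source, of strength $g(k)$, at $k$. It is absorbed in the amount $\pi_x\hat g(x)d(x)$ at each $x\notin S$, and the rest is absorbed in $S$.

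We use the inequality $(\sqrt a-\sqrt b)^2\le a\log(a/b)-a+b$ for $a\ge0$ and $b>0$. The first terms of $g(k)\sum_e\mathcal E_e$ then sum to at most

$$
\sum_{x,y}\phi_{xy}\log\frac{g(y)}{g(x)}+h_S(k)\le g(k)\big(\log\max g+1\big).
$$

Here $1\le g\le3W^2+2$.

For the second terms, let $V_+=\{\hat g>0\}$. Edges with head in $S$ contribute their flow, which totals at most $g(k)$. Edges with head outside $S\cup V_+$ contribute zero. By (11), edges with head in $V_+$ contribute at most

$$
g(k)+\sum_{x,y\in V_+}\phi_{xy}\log\frac{\hat g(x)}{\hat g(y)}.
$$

Put $\zeta_x=\pi_xd(x)+\sum_{y\in S}w_{xy}b(y)$. The flow restricted to $V_+$ is absorbed in the amount $\hat g(x)\zeta_x$ at $x$, and these amounts sum to $g(k)$. Summation by parts and Jensen's inequality show that the last sum equals

$$
\sum_{x\in V_+}\hat g(x)\zeta_x\log\frac{\hat g(k)}{\hat g(x)}\le g(k)\log\frac{\hat g(k)\sum_x\zeta_x}{g(k)} .
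$$

Finally, $\hat g(k)\le6W$, $\sum_x\zeta_x\le W+2$ and $g(k)\ge1$. This proves Part 1.

**Part 2.** Fix a test and an edge $e=(x,y)$, and write $\kappa=\kappa(x,y)$. For $x\notin S$, stopping the walk at $S\cup\{x\}$ gives

$$
g(y)-g(x)=h_{S\cup\{x\}}(y)+\mathbb E_y\big[b(X_{T_S})-g(x);\ T_S<T_x\big].
$$

We have $|b-g(x)|\le g(x)$. Also, by (10),

$$
G(x,x)\,\mathbb P_y(T_S<T_x)=G(x,x)-G(y,x)\le\kappa .
$$

The expected number of visits to $x$ from $x$ is $\pi_xG(x,x)\le3W$. Decomposing the walk into excursions from $x$ therefore gives

$$
g(x)\ge1+h_S(x)\ge\pi_xG(x,x)\Big(\frac1{3W}+\sum_zP_{xz}h_{S\cup\{x\}}(z)\Big).
$$

Apply Lemma 1 with $p=P_{x\,\cdot}$, reward $d$, and parameters $s+1$ and $3W^2$. Let $\sigma_e^d$ be the summand of $y$. The preceding bounds give

$$
w_e\,G(x,x)\,|g(y)-g(x)|\le(\sigma^d_e+w_e\kappa)\,g(x).
$$

Multiplying by $q(k,x)$ yields

$$
w_e\,\hat g(x)\,|g(y)-g(x)|\le(\sigma_e^d+w_e\kappa)\,g(k). \tag{12}
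$$

This also holds for $x\in S$, where $\hat g(x)=0$.

Next we bound $w_eg(y)|\hat g(x)-\hat g(y)|$. If $\hat g(y)\ge\hat g(x)$, it is at most $w_e\kappa\,g(k)$ by (10). Otherwise, by (10) and (12), it is at most

$$
w_e\,g(x)\big(\hat g(x)-\hat g(y)\big)+w_e\,\hat g(x)|g(y)-g(x)|\le(\sigma_e^d+2w_e\kappa)\,g(k).
$$

Since $(\sqrt a-\sqrt b)^2\le|a-b|$, we conclude that

$$
\chi_e\le4w_e\kappa+2\sum_{d\in\mathcal D\cup\{0,\mathbf 1\}}\sigma_e^d .
$$

For each $d$, Lemma 1 bounds the sum of $\sigma_e^d$ over the edges leaving any one state by $\Psi(s,W)^{O(1)}$.

It remains to check the known bound $\sum_{x,y}w_{xy}\kappa(x,y)\le2n$. Consider the undirected network with conductances $(w_{xy}+w_{yx})/2$. The function $G^{\{y\}}(\cdot,x)$ has Dirichlet energy $\kappa(x,y)$ in this network, and its values at $x$ and $y$ differ by $\kappa(x,y)$. By the Dirichlet principle, $\kappa(x,y)$ is at most the effective resistance between $x$ and $y$. Foster's theorem (1949) states that conductance times effective resistance sums to $n-1$ over unordered pairs. The bound follows. ∎

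## Appendix D. Proof of Lemma 3

Fix $(S,d,b)$. Write $\Delta=\Delta_\Gamma$, $t=\min_{e\in\Gamma}w_e$ and $e_i=(x_i,y_i)$. For a function $z$ on the states, put

$$
|z|_\Gamma=\max_i|z(y_i)-z(x_i)|.
$$

Say that $z$ has *size at most $\alpha$* if $|z|\le\alpha g$ everywhere and $|z|_\Gamma\le\alpha|g|_\Gamma$.

The row and column sums of $\Delta$ vanish. Hence, for any constant $a$,

$$
(G\Delta z)(k)=t\sum_i(-1)^i\hat g(x_i)z(y_i)=t\sum_i(-1)^i\big(\hat g(x_i)-a\big)\big(z(y_i)-z(x_i)\big). \tag{13}
$$

We claim that if $z$ has size at most $\alpha$, then for every start $k\notin S$,

$$
|(G\Delta z)(k)|\le\rho\,\mathcal E_\Gamma\,\alpha\,g(k). \tag{14}
$$

Let $\Phi=\max_it\,\hat g(x_i)g(y_i)$, attained at the edge $(x^\star,y^\star)$.

**Case 1: $\Phi\le100r^2\mathcal E_\Gamma g(k)$.** The first sum in (13) is at most $r\alpha\Phi$ in absolute value. This gives (14).

**Case 2: $\Phi>100r^2\mathcal E_\Gamma g(k)$.** Put

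$$
\xi=\sqrt{\mathcal E_\Gamma g(k)/\Phi}<\frac1{10r},\qquad u=\sqrt{g/g(y^\star)},\qquad\hat u=\sqrt{\hat g/\hat g(x^\star)} .
$$

By the definition of energy, each edge $(x,y)$ of $\Gamma$ satisfies

$$
\hat u(x)\,|u(y)-u(x)|\le\xi,\qquad u(y)\,|\hat u(x)-\hat u(y)|\le\xi . \tag{15}
$$

Thus $u$ and $\hat u$ are within $\xi$ of 1 at both ends of $(x^\star,y^\star)$.

Suppose that both functions are at least $4/5$ at the tail of an edge. The first inequality in (15) shows that $u$ changes by at most $2\xi$ along the edge, and so remains above $1/2$. The second then shows that $\hat u$ changes by at most $2\xi$. If both functions are at least $4/5$ at the head, use the inequalities in the opposite order.

By induction around $\Gamma$, both functions change by at most $2\xi$ along each edge and stay within $2r\xi<1/5$ of 1. Consequently,

$$
|\hat g(x_i)-\hat g(x^\star)|\le5r\xi\,\hat g(x^\star),\qquad|g|_\Gamma\le5\xi\,g(y^\star).
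$$

Take $a=\hat g(x^\star)$ in (13). The result is at most $25r^2\xi^2\Phi\alpha=25r^2\mathcal E_\Gamma\alpha g(k)$ in absolute value. This proves (14).

**Summing the feedback.** By (13) with $a=0$ and the first bound in (10),

$$
|G\Delta z|_\Gamma\le r\chi\,|z|_\Gamma .
$$

Also, $G\Delta z$ vanishes on $S$, and $\mathcal E_\Gamma\le\chi$ for every start. Together with (14), these facts show that $G\Delta$ multiplies size by at most $\rho\chi\le1/4$. Since $g$ has size at most 1,

$$
|((G\Delta)^jg)(k)|\le\rho\,\mathcal E_\Gamma\,(\rho\chi)^{j-1}g(k)\qquad(j\ge1).
$$

The perturbed chains are irreducible because they retain the edges outside $\mathcal F$. Off $S$, the matrix $G$ is the inverse of $\mathrm{diag}(\pi)-w$. The perturbed functions are therefore the unique solutions of $g^\pm=g\pm G\Delta g^\pm$, namely

$$
g^\pm=\sum_{j\ge0}(\pm G\Delta)^jg .
$$

Put $\eta^\pm=g^\pm(k)/g(k)-1$. The odd terms cancel in $\eta^++\eta^-$, so

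$$
|\eta^\pm|\le2\rho\,\mathcal E_\Gamma\le\tfrac12,\qquad\tfrac12|\eta^++\eta^-|\le2\rho^2\chi\,\mathcal E_\Gamma .
$$

For $|\eta|\le1/2$, we have $|\log(1+\eta)|\le2|\eta|$ and $|\log(1+\eta)-\eta|\le\eta^2$. The lemma follows. ∎

## Appendix E. Proof of Theorem 3

Consider one run of Algorithm 1, ending at termination or at the first restart. Before each step, all test values are within a factor $1\pm\epsilon$ of their original values. The tests with $d=\mathbf 1$ and $b\equiv1$ then show that the current hitting times are at most $3W$. Hence Lemma 2 applies at every step.

**Many short cycles.** A graph with $2n$ vertices and more than $4n$ edges has a subgraph of minimum degree at least 3. Breadth-first search in that subgraph finds a cycle of length at most $r$. So if $M\ge16n$, the cycles in Step 2 cover at least $M/2-4n\ge M/4$ edges. There are therefore at least $M/(4r)$ cycles.

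By Lemma 2, all selected edges have score at most

$$
\chi=n|\mathcal D|\,\Psi(s,W)^{O(1)}/M .
$$

The cycles are edge-disjoint. Hence, for each test, the average of $\mathcal E_\Gamma$ over the cycles is $O(r\log W/M)$.

**One increment.** Let $Z$ be the change in the logarithm of a test value in one step. The preceding bounds and Lemma 3 give a number $V=n|\mathcal D|\Psi(s,W)^{O(1)}$, with $V\ge16n$, that has the following property. Whenever $M\ge V$, we have $\rho\chi\le1/4$ and, conditionally on the past,

$$
|Z|\le V/M,\qquad\mathbb EZ^2\le V/M^2,\qquad|\mathbb EZ|\le V/M^2 .
$$

For the second moment, we used $\mathcal E_\Gamma^2\le\chi\,\mathcal E_\Gamma$.

There are at most $T=(2n)^{s+1}(|\mathcal D|+2)$ tests. Set

$$
M^\star=\lceil576\,V\epsilon^{-2}\log(16T)\rceil .
$$

Since $\log T=O(s\log W)$, this is of the size claimed in the theorem.

**Accumulated error.** Each step removes an edge with probability at least $1/2$, and removed edges never return. The expected number of steps at any value of $M$ is therefore at most 2. It follows that

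$$
\mathbb E\sum_{\text{steps}}M^{-2}\le2/M^\star .
$$

With probability at least $7/8$, this sum is at most $16/M^\star$. On that event, each test has total absolute drift and total conditional variance at most $16V/M^\star\le\epsilon/4$.

We use Freedman's inequality (1975). Consider a martingale that starts at zero and has increments bounded by $R$. The probability that it reaches absolute value $a$ while its total conditional variance is at most $b$ is at most

$$
2\exp\Big(-\frac{a^2}{2(b+Ra)}\Big).
$$

Apply this to the centered increments, with $a=\epsilon/4$, $b=16V/M^\star$ and $R=2V/M^\star$. The bound is at most $1/(8T)$ for each test.

Thus, with probability at least $3/4$, the logarithm of every test value stays within $\epsilon/2$ of its original value throughout the run. In that case the run terminates without a restart.

**Conclusions.** The tests with $b\equiv1$ give $|h_S'(k)-h_S(k)|\le\epsilon(1+h_S(k))$. The tests with $d=0$ and $b=1+\mathbf 1_U$ give $|\nu'^S_k(U)-\nu^S_k(U)|\le2\epsilon$ for every $U\subseteq S$. This is the required $\ell_1$ bound. Both statements are trivial for $k\in S$.

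A run has at most $2n^2$ steps in expectation. Each step solves the linear systems of all tests, at a cost of $|\mathcal D|n^{O(s)}$ operations. The expected number of runs is at most $4/3$. ∎
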